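# Tight hardness of node-connectivity network design under a random CSP hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

In the node-connectivity Generalized Steiner Network problem (node-GSN) we are given an $n$-node graph with edge costs and requirements $r(u,v)$. We seek a cheapest subgraph with $r(u,v)$ internally disjoint $uv$-paths for all $u,v$. The case of $\{0,1\}$-costs is node-Connectivity Augmentation (node-CA), which Kortsarz and Nutov approximated within $O(r_{\max}\log n)$. In terms of $n$, the published hardness bound for both problems is $2^{\log^{1-\varepsilon}n}$.

We determine the exponent of the approximation threshold of node-GSN, assuming that random binary constraint satisfaction problems (CSPs) are hard to refute below the log-density threshold. Under this hypothesis, undirected node-GSN has no $n^{1-\varepsilon}$-approximation, even for $\{0,1,\infty\}$-costs. This matches the ratio $O(n)$ of randomized rounding. With no assumption, the standard LP has integrality gap at least $n^{1-\varepsilon}$. Under the Dense versus Random conjecture, the rooted problem has no $n^{1/2-\varepsilon}$-approximation. For directed and undirected node-CA we give ratio $O(\sqrt n\log n\log r_{\max})$, and under the CSP hypothesis we exclude ratio $n^{1/3-\varepsilon}$.

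## 1. Introduction and preliminaries

### 1.1. The problem and our results

Let $\lambda_G(u,v)$ be the largest number of internally disjoint $uv$-paths in $G$, where every edge $uv$ counts as one path. We study the following problem.

**Node-connectivity Generalized Steiner Network (node-GSN):**

*Instance:* A directed or undirected graph on $n$ nodes, with edge costs and integer requirements $r(u,v)\ge 0$.

*Objective:* Find a spanning subgraph $G$ of minimum cost with $\lambda_G(u,v)\ge r(u,v)$ for all $u,v$.

We write $k=r_{\max}$ for the largest requirement and assume $k\ge2$. A pair with positive requirement is a *demand*. The instance is *rooted* if one node belongs to all demands. In *node-CA* a graph $G_0$ is free, and every new edge (a *link*, possibly parallel to others) costs 1. With $\{0,1,\infty\}$-costs some links are forbidden.

Kortsarz and Nutov [17] gave ratio $O(k\log n)$ for node-CA and left open whether a much better ratio exists when $k=\Theta(n)$. They also stressed the contrast between $\{0,1\}$-costs and more general costs. Yet the same lower bound, $2^{\log^{1-\varepsilon}n}$, is known for node-CA [24] and for node-GSN [16]. We show that the ratio for node-CA can be improved to about $\sqrt n$. Under the hypothesis below, nothing essentially better than $n$ is possible once links can be forbidden.

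A *CSP of order $q$* consists of a graph $H$ on the set of *variables* $[q]=\{1,\dots,q\}$, and a relation $R_{ab}\subseteq[q]\times[q]$ for every edge $ab$; here $R_{ba}$ is the transpose of $R_{ab}$. It is *satisfiable* if some $\phi:[q]\to[q]$ has $(\phi(a),\phi(b))\in R_{ab}$ for all edges $ab$. In the random CSP $\mathcal R(q,\alpha,\beta)$, each pair of variables is an edge with probability $q^{\beta-1}$, and each pair of values enters each relation with probability $q^{\alpha-1}$. All choices are independent.

**Random CSP Hypothesis.** *For no constants $0<\beta<\alpha<1$ is there a randomized polynomial time algorithm that, for all large $q$, accepts every satisfiable CSP of order $q$ with probability at least $2/3$ and accepts $\mathcal R(q,\alpha,\beta)$ with probability at most $1/3$.*

This is a version, for general binary constraints, of the log-density threshold proposed for Label Cover in [9]. Section 5 proves that low-degree tests cannot disprove it. All our lower bounds apply to randomized polynomial time algorithms and to every fixed $\varepsilon>0$.

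**Theorem 1.** *Under the Random CSP Hypothesis, neither directed nor undirected node-GSN admits an $n^{1-\varepsilon}$-approximation. In the undirected case this holds for simple graphs with $\{0,1,\infty\}$-costs and $\{0,k\}$-requirements, where $n/2\le k<n$ and the edges of cost 0 give every demand at least $k-1$ paths.*

**Theorem 2.** *Node-GSN admits a randomized $O(n)$-approximation relative to its standard LP. For every $\varepsilon>0$ there are arbitrarily large undirected instances on which this LP has integrality gap at least $n^{1-\varepsilon}$.*

Our next bound rests on the *Dense versus Random conjecture* [4,6,7]. We need the following case of it. For constants $0<\beta<\gamma<1/2$, no polynomial time algorithm distinguishes, in the sense above, the random graph $G(q^2,q^{2\gamma-2})$ from all graphs on $q^2$ nodes in which some $q$ nodes induce average degree at least $q^\beta$.

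**Theorem 3.** *Under the Dense versus Random conjecture, undirected rooted node-GSN admits no $n^{1/2-\varepsilon}$-approximation.*

**Theorem 4.** *Directed and undirected node-CA admit an $O(\sqrt n\log n\log k)$-approximation in time polynomial in $n$ and $k$. Under the Random CSP Hypothesis, neither admits an $n^{1/3-\varepsilon}$-approximation, even when $k<n$.*

The proof of Theorem 1 has three steps. First, we test a CSP along paths of its constraint graph. A satisfying assignment passes all such tests with one value per variable, whereas a random CSP needs almost $q$ values per variable on average. The proof bounds the number of long paths in small subgraphs of a random graph.

Second, we compose the tests with themselves $K$ times, so that their description becomes negligible compared with the gap of about $q^K$.

Third, we place the $q^{2K}$ objects that can be bought on the edges of a dense graph with about $q^K$ nodes. At each position of a test, a demand sees just one induced matching of this graph. Nearly quadratically many edges and demands then contribute to the hardness.

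### 1.2. Related work

In undirected graphs, the edge-connectivity and element-connectivity versions of GSN have ratio 2 [14,12]. For undirected node-GSN, Chuzhoy and Khanna [10] obtained $O(k^3\log n)$. For undirected node-CA, Nutov [25] obtained $O(k\log^2k)$.

The lower bounds of [16,24] assume that NP has no quasi-polynomial time algorithms. Chakraborty, Chuzhoy and Khanna [5] proved $k^{\Omega(1)}$-hardness for node-GSN, and an integrality gap of $\tilde\Omega(k^{1/3})$. The hardness exponent was raised in [19,22,23], reaching $1/3-\varepsilon$ for large constant $k$. These hardness results do not give a factor polynomial in $n$.

Lando and Nutov [20] reduced directed node-GSN to undirected node-GSN. In particular, the undirected problem inherits the hardness of directed GSN with $\{0,1\}$-requirements; see also the recent discussion in [21]. That special case has ratio $O(n^{2/3+\varepsilon})$ [3].

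The log-density framework is due to Bhaskara et al. [4]. Dense versus Random has served as a hardness assumption in [6,7,8]. The work closest in spirit to our first step is [8], which sketches an almost linear Sherali–Adams gap for satisfying a deep monotone circuit with few inputs.

### 1.3. Comparison to related work

Theorems 1 and 2 together fix the exponent for node-GSN at 1, under the hypothesis. They also separate node-GSN polynomially from node-CA and from directed GSN with $\{0,1\}$-requirements. Theorem 4 improves the ratio of [17] whenever $k$ is larger than about $\sqrt n\log n$.

Our assumption is stronger in kind than those of [16,24]. It concerns average-case complexity, and we derive it neither from $\mathrm P\ne\mathrm{NP}$ nor from Dense versus Random. The exponent for node-CA is left between $1/3$ and $1/2$.

Several ingredients are known:

- Blocking nodes by joining them to both terminals, and encoding arcs by alternating paths, follow [16,20].
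- Amplifying a gap by composing monotone formulas appears in [1].
- The induced matchings are obtained by Behrend's squared-length argument, as in [2].
- Proposition 2.5 is in the spirit of Kahale's square-root bound for small subgraphs of expanders [15]. We need an exponent strictly below $1/2$.
- The upper bound in Theorem 2 is routine randomized rounding.
- The algorithm of Theorem 4 combines the minimal tight sets of [17], the deficiency scaling of [13], and a split into small and large sets as in [3].

### 1.4. Notation and preliminaries

For disjoint node sets $X,Y$, let $\delta_G(X,Y)$ be the set of edges from $X$ to $Y$. By Menger's theorem, $\lambda_G(u,v)$ is the minimum of $|Q|+|\delta_G(X,Y)|$ over the partitions $(X,Q,Y)$ of the nodes with $u\in X$ and $v\in Y$. The *standard LP* minimizes the cost of $x\in[0,1]^E$ subject to
$$x(\delta(X,Y))\ge r(u,v)-|Q|$$
for all $u,v$ and all such partitions.

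"With high probability" (w.h.p.) means with probability $1-o(1)$ as $q\to\infty$. Besides Chernoff bounds we use the following inequality of Erdős and Tetali [11]. Suppose that edges appear independently, and that the expected number of members of a given path family that appear is $\mu$. Then $s$ edge-disjoint members appear with probability at most $\mu^s/s!$.

**Proposition 1.1.** *Let $G$ be an undirected graph on $n$ nodes with exactly one edge $uw$. Let $R,C$ be disjoint node sets avoiding $u$ and $w$. Suppose that the non-neighbors of $u$ are exactly the nodes of $C$, and those of $w$ are exactly the nodes of $R$. Then $\lambda_G(u,w)=n-1-|R|-|C|+\nu$, where $\nu$ is the size of a maximum matching between $R$ and $C$.*

**Proof:** The edge $uw$, the $n-2-|R|-|C|$ common neighbors, and a maximum matching give this many paths. Conversely, consider a path other than $uw$ that avoids the common neighbors. It leaves $u$ into $R$ and enters $w$ from $C$, so it contains an edge between $R$ and $C$. Internally disjoint paths give disjoint such edges. ∎

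## 2. Proof of Theorems 1 and 2

Fix $\eta\in(0,1/2)$ and set
$$\alpha=\frac{\eta}{10},\qquad \beta=\frac{\alpha}{1+\eta/8},\qquad \Delta=\alpha+\beta,\qquad t=\left\lceil\frac{50}{\eta\beta}\right\rceil .$$
Let $g$ be the largest integer with $g\Delta<\eta$. Since $\Delta<\eta/5$, we have $(g-1)\Delta\ge\eta-2\Delta\ge\eta/2$.

A *label* is a pair $(a,\sigma)\in[q]\times[q]$ of a variable and a value. A *test of length $L$* consists of variables $a_1,\dots,a_L$ and relations $R_1,\dots,R_{L-1}$ on $[q]$. A set $S$ of labels *passes* the test if there are values $\sigma_1,\dots,\sigma_L$ with all $(a_j,\sigma_j)\in S$ and all $(\sigma_j,\sigma_{j+1})\in R_j$.

Split the variables, in a fixed way, into nearly equal groups numbered $0,\dots,t$. A *route* of a CSP is a path $a_0\dots a_t$ of $H$ with $a_i$ in group $i$. Together with the relations on its edges, it is a test.

**Lemma 2.1.** *W.h.p., $\mathcal R(q,\alpha,\beta)$ has the following properties.*

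*(i) Routes exist, and each variable lies on an $O(1/q)$ fraction of them.*

*(ii) Every set of at most $q^{2-2\eta}$ labels passes at most a tenth of the routes.*

*(iii) Every relation contains a perfect matching.*

Given a CSP, we form a list $\Omega$ of $q^2$ independent random tests. Each is a concatenation of $\lceil4\log_2q\rceil$ independent uniformly random routes, with the full relation between consecutive routes. Their common length is $L=O(\log q)$. If there is no route, we take arbitrary tests of length 1. When the CSP is satisfiable, the $q$ labels of a satisfying assignment pass all of $\Omega$.

**Corollary 2.2.** *For $\mathcal R(q,\alpha,\beta)$, w.h.p. every set $S$ of labels passes at most a fraction $|S|/q^{2-2\eta}$ of $\Omega$.*

**Proof:** Only sets of size $1\le s\le q^{2-2\eta}$ need to be considered. By Lemma 2.1(ii), such a set passes each test with probability at most $q^{-10}$. Hence it passes $s$ of the $q^2$ tests with probability at most $q^{-8s}$. There are at most $q^{2s}$ sets of size $s$, and $\sum_{s\ge1}q^{-6s}=o(1)$. ∎

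We go from tests to node-GSN through an intermediate problem. A *guarded network* consists of two finite sets $U,W$ and an acyclic digraph with a source $s$ and a sink $s'$. Each arc is either *priced* or *guarded*, and no two priced arcs are parallel. A guarded arc $e$ comes with sets $U_e\subseteq U$ and $W_e\subseteq W$. It is *open* for the pairs in $U_e\times W_e$.

An $ss'$-path *serves* $(u,w)$ if all its guarded arcs are open for $(u,w)$. A set $F$ of priced arcs is *feasible* if every pair in $U\times W$ is served by a path whose priced arcs lie in $F$. The *size* of the network is $|U|+|W|$ plus the number of nodes and guarded arcs. Priced arcs are not counted.

**Lemma 2.3.** *Fix an even $K$. From a list $\Omega$ of $q^2$ tests of length $L$ one can build, in polynomial time, a guarded network of size $O(L^Kq^{K+4})$ with $L^Kq^{2K}$ priced arcs, such that:*

*(i) If some $q$ labels pass all of $\Omega$, then some feasible set has at most $L^Kq^K$ arcs.*

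*(ii) If every $S$ passes at most a fraction $|S|/\Lambda$ of $\Omega$, then every feasible set has at least $\Lambda^K$ arcs.*

*(iii) If all relations in $\Omega$ contain perfect matchings, then every pair is served by $q^K$ paths, no two of which share a priced arc.*

**Lemma 2.4.** *A guarded network of size $N$ can be turned, in polynomial time, into an undirected instance as in Theorem 1 with $n\le4N$ and demand set $U\times W$. Its edges of cost 1 correspond to the priced arcs. A set of them, together with the edges of cost 0, meets a demand $(u,w)$ exactly when it contains the priced arcs of a path serving $(u,w)$.*

**Proof of Theorem 1:** We may assume $\varepsilon<1$. Take $\eta=\varepsilon/4$ and an even $K\ge8/\varepsilon$. Given an $n^{1-\varepsilon}$-approximation algorithm, we process a CSP as follows.

1. Sample $\Omega$, and apply Lemmas 2.3 and 2.4.
2. Run the approximation algorithm. Accept if it returns a feasible solution of cost less than $q^{(2-2\eta)K}$.

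By Corollary 2.2 and Lemma 2.3(ii), a random CSP is accepted with probability $o(1)$. For a satisfiable CSP the optimum is at most $q^{K+o(1)}$. Also $n\le q^{K+4+o(1)}$, and
$$(1-\varepsilon)(K+4)+K<(2-2\eta)K. \tag{1}$$
Thus, for large $q$, we accept whenever the algorithm achieves its ratio. This contradicts the hypothesis.

For directed graphs, replace each edge by two opposite arcs of the same cost. The optimum at most doubles, and the underlying graph of a directed solution is an undirected solution. ∎

**Proof of Theorem 2:** Apply the same reduction to a random CSP. W.h.p. the optimum is at least $q^{(2-2\eta)K}$ and Lemma 2.3(iii) applies. Put $x_e=1$ on the edges of cost 0 and $x_e=q^{-K}$ on those of cost 1.

The edges of cost 0 fall short of an LP constraint by at most 1. If they do fall short, each of the $q^K$ paths serving the demand supplies a different edge of cost 1 across the partition. Hence $x$ is feasible. Its cost is $L^Kq^K$, and (1) gives the gap.

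For the upper bound, let $x$ be an optimal LP solution of any instance. Take each edge independently with probability $\min\{1,16nx_e\}$. Suppose that a partition still needs $\rho\ge1$ edges after those of probability 1 are counted. Its other edges have $x$-value at least $\rho$, so at least $16n\rho$ of them are taken in expectation. The partition stays deficient with probability at most $e^{-2n}$. There are at most $3^n$ partitions, and the expected cost is at most $16n$ times the LP value. ∎

It remains to prove the three lemmas. Lemma 2.1 rests on a deterministic bound on the number of paths.

Consider a graph with layers $V_0,\dots,V_t$, whose edges join consecutive layers. A path is *forward* if it advances one layer at every step. It is *full* if it is forward and runs from $V_0$ to $V_t$. Call the graph *thin* if, whenever $1\le j-i\le g$, $X\subseteq V_i$ and $Y\subseteq V_j$, there are at most $10(|X|+|Y|)\ln q$ edge-disjoint forward paths from $X$ to $Y$.

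**Proposition 2.5.** *For large $q$, a thin graph with at most $q^2$ nodes and maximum degree at most $4q^\Delta$ has at most $q^{\beta t}$ full paths.*

**Proof:** Suppose that for infinitely many $q$ there is such a graph with $M>q^{\beta t}$ full paths. The *load* of a node or an edge is the number of full paths through it.

Let $f(x)$ count the forward paths from $V_0$ to $x$, and let $h(x)$ count those from $x$ to $V_t$. A node $x$ has load $f(x)h(x)$, and a forward edge $xx'$ has load $f(x)h(x')$. Along a full path, the product of the edge loads therefore equals the product of the loads of the internal nodes.

Classify the full paths by the values $\lfloor\log_2(\text{load})\rfloor$ of their $2t+1$ nodes and edges. Some class $\mathcal P$ has at least $Mq^{-o(1)}$ paths. Fix a path in $\mathcal P$. Write the load of its node in $V_i$ as $Mq^{-z_i}$, and the load of its $i$th edge as $Mq^{-y_i}$. The product identity becomes
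$$\log_qM=\sum_{i=1}^ty_i-\sum_{i=1}^{t-1}z_i. \tag{2}$$

Let $X_i$ be the set of nodes of $V_i$ used by $\mathcal P$. The loads in a layer sum to $M$, so $|X_i|\le2q^{z_i}$. Each node of $X_i$ has load at most $2Mq^{-z_i}$, so $|X_i|\ge q^{z_i-o(1)}$. Likewise, $\mathcal P$ uses at least $q^{y_i-o(1)}$ edges between $X_{i-1}$ and $X_i$.

For $i<j$, choose paths of $\mathcal P$ greedily so that they are edge-disjoint between layers $i$ and $j$. Each choice excludes at most $\sum_{i<\ell\le j}2Mq^{-y_\ell}$ paths. We obtain at least $q^{\min_{i<\ell\le j}y_\ell-o(1)}$ edge-disjoint forward paths from $X_i$ to $X_j$.

All exponents are bounded, so we may pass to a subsequence on which they converge. From now on $z_i,y_i$ denote the limits. Then $0\le z_i\le2$, and
$$\max\{z_{i-1},z_i\}\le y_i\le\min\{z_{i-1},z_i\}+\Delta, \tag{3}$$
$$\min_{i<\ell\le j}y_\ell\le\max\{z_i,z_j\}\qquad\text{for }1\le j-i\le g. \tag{4}$$
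The first inequality in (3) holds because an edge has no more load than either of its ends. The second follows from the degree bound, and (4) follows from thinness.

Taking $j=i+1$ in (4) shows that $y_i=\max\{z_{i-1},z_i\}$ for all $i$. Put $T=\sum_i|z_i-z_{i-1}|$. By (2),
$$\beta t\le\frac{z_0+z_t+T}{2}\le2+\frac T2. \tag{5}$$

By (3), each step of the sequence $z_0,\dots,z_t$ has size at most $\Delta$. A *peak* consists of a strict rise, then zero or more level steps, then a strict fall. If a peak runs from $i$ to $j$, all its $y_\ell$ exceed both $z_i$ and $z_j$. So (4) forces $j-i>g$, and the peak contains at least $g-1$ level steps.

Let $p$ be the number of peaks. Then
$$T\le\Delta\bigl(t-p(g-1)\bigr)\le\Delta t-p\eta/2.$$
On the other hand, the sequence splits into at most $2p+2$ monotone pieces, so $T\le4p+4$. Eliminating $p$ gives $(1+\eta/8)T\le\Delta t+1$. Since $\Delta=(2+\eta/8)\beta$, inequality (5) yields
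$$\beta t\le\frac52+\frac{2+\eta/8}{2+\eta/4}\,\beta t.$$
Hence $\beta t\le45/\eta$, contrary to the choice of $t$. ∎

**Proof of Lemma 2.1:** W.h.p. every variable has at most $2q^\beta$ neighbors in $H$, and at least $q^\beta/(2t+2)$ neighbors in each group. Fix such an $H$. It has $\Theta(q^{1+\beta t})$ routes, and each variable lies on $O(q^{\beta t})$ of them. This gives (i).

A random bipartite graph with $q$ nodes on each side and edge probability $q^{\alpha-1}$ has a perfect matching and maximum degree at most $2q^\alpha$, except with probability $q^{-\omega(1)}$. This gives (iii).

Let $\Gamma$ be the layered graph on the labels in which $(a,\sigma)$ is joined to $(b,\tau)$ if $ab$ is an edge of $H$ between consecutive groups and $(\sigma,\tau)\in R_{ab}$. W.h.p. its maximum degree is at most $4q^\Delta$.

Call a set of labels *light* if it contains at most $q^{1-\eta}$ labels of each variable. Let $X,Y$ be nonempty light sets in two layers at distance $j$, where $1\le j\le g$. For large $q$, the expected number of forward paths from $X$ to $Y$ is at most
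$$|X|\,(2q^\beta)^j\cdot q^{j-1}\cdot q^{1-\eta}\cdot q^{(\alpha-1)j}=|X|\,2^jq^{\Delta j-\eta}\le|X|.$$
For $s=\lceil10(|X|+|Y|)\ln q\rceil$, the probability of $s$ edge-disjoint such paths is at most
$$|X|^s/s!\le e^{-s}\le q^{-10(|X|+|Y|)}.$$
There are at most $q^{2(|X|+|Y|)}$ pairs $X,Y$ of given sizes. Thus w.h.p. every light set induces a thin subgraph of $\Gamma$.

Now let $|S|\le q^{2-2\eta}$. At most $q^{1-\eta}$ variables have more than $q^{1-\eta}$ labels in $S$. By (i), they meet an $O(q^{-\eta})$ fraction of the routes. Deleting their labels leaves a light set, and every other route passed by $S$ gives a different full path in that set. By Proposition 2.5 there are at most $q^{\beta t}$ such routes, which is an $O(1/q)$ fraction. This proves (ii). ∎

**Remark.** The direct encoding of $\Omega$ uses nodes for each label and for each test, and so gives a gap of at most about $\sqrt n$. In the next proof a composite test is a *pair* of terminals, and a composite label is an *edge*. Each step consults only one coordinate of the composite test, so the overhead $q^{O(1)}$ has an exponent independent of $K$.

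**Proof of Lemma 2.3:** Let $U$ and $W$ be copies of $\Omega^{K/2}$, each of size $q^K$. A pair $(u,w)$ is then a tuple $\omega=(\omega_1,\dots,\omega_K)$ of tests.

The *positions* are the tuples $p\in[L]^K$, in lexicographic order. The *name* of $\omega$ at $p$ is the vector $a\in[q]^K$ whose $i$th entry is the $p_i$th variable of $\omega_i$. For a vector $v$, let $v'$ and $v''$ denote its two halves. At any fixed position, $a'$ depends only on $u$, and $a''$ depends only on $w$. Define
$$f(\sigma,a)=\bigl(\langle\sigma',a'\rangle,\ \langle\sigma'',a''\rangle\bigr),$$
$$h(y,a)=\bigl(2\langle y',a'\rangle-\|a'\|^2,\ 2\langle y'',a''\rangle-\|a''\|^2\bigr).$$
For $\sigma\in[q]^K$ and $y\in[2q]^K$, these values lie in the set $Z$ of pairs of integers of absolute value at most $2Kq^2$. Note that $|Z|=O(q^4)$.

*Blocks.* Each position has its own block, consisting of the following layers of nodes:

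- the *entries* $\sigma\in[q]^K$;
- the *tails* $(\sigma,\zeta)\in[q]^K\times Z$;
- the *heads* $(y,\zeta)\in[2q]^K\times Z$;
- copies $Y_0,\dots,Y_K$ of $[2q]^K$.

The nodes of $Y_K$ that lie in $[q]^K$ are the *exits*. With $a$ denoting the name of $\omega$ at this position, the arcs are:

1. A guarded arc from entry $\sigma$ to each tail $(\sigma,\zeta)$, open when $\zeta=f(\sigma,a)$.
2. For all $b,\sigma\in[q]^K$, a priced arc $e(b,\sigma)$ from the tail $(\sigma,f(\sigma,b))$ to the head $(\sigma+b,\,h(\sigma+b,b))$.
3. A guarded arc from each head $(y,\zeta)$ to $y\in Y_0$, open when $\zeta=h(y,a)$.
4. For $y\in Y_{i-1}$ and $c\in[q]$ with $c<y_i$, a guarded arc to the node of $Y_i$ obtained by subtracting $c$ from $y_i$. It is open when $c=a_i$.

Every guard is a condition on $u$ together with a condition on $w$, as required.

Suppose that a path serving $\omega$ uses $e(b,\sigma)$. Summing the two components of each adjacent guard gives
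$$\langle\sigma,b\rangle=\langle\sigma,a\rangle,\qquad 2\langle\sigma+b,b\rangle-\|b\|^2=2\langle\sigma+b,a\rangle-\|a\|^2.$$
These equations imply $\|b-a\|^2=0$. Therefore, for $\omega$, there is exactly one way through the block from entry $\sigma$. It uses $e(a,\sigma)$ and ends at exit $\sigma$.

*Connections.* Join the source to all entries of the first block, and all exits of the last block to the sink, by arcs that are always open.

For a position $p$ other than the last, let $i$ be the largest index with $p_i<L$. Add a new node for each vector in $[q]^i$. For each $c\in[q]$, join exit $\sigma$ of block $p$ to the new node $(\sigma_1,\dots,\sigma_{i-1},c)$. This arc is open when $(\sigma_i,c)$ lies in the $p_i$th relation of $\omega_i$. Join each new node, by arcs that are always open, to all entries of the next block that have it as a prefix.

The size of the network and the number of priced arcs are as stated.

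*Analysis.* Identify $(b,\sigma)$ with the tuple of labels $((b_1,\sigma_1),\dots,(b_K,\sigma_K))$. Say that a set $S$ of such tuples *passes* $\omega$ if some path serving $\omega$ uses only priced arcs indexed by $S$.

This notion has a recursive description. For a label $z$, let $S_z$ be the set of $(K-1)$-tuples that complete $z$ to a member of $S$. While $p_1$ is fixed, the coordinate $\sigma_1$ cannot change. When $p_1$ increases, $\sigma_1$ follows the relation of $\omega_1$, and the other coordinates restart freely. The same holds within each stretch of fixed $p_1$ for the second coordinate, and so on. Thus passing obeys the rule
$$S\text{ passes }\omega\iff\{z:S_z\text{ passes }(\omega_2,\dots,\omega_K)\}\text{ passes }\omega_1, \tag{6}$$
where the same rule defines passing for shorter tuples of tests.

For (i), let $S_0$ be a set of $q$ labels that passes all of $\Omega$. By (6) and induction, $S_0^K$ passes every $\omega$. Take its $q^K$ arcs in each of the $L^K$ blocks.

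For (ii), we show by induction on $K$ that $S$ passes a uniformly random $\omega$ with probability at most $|S|/\Lambda^K$. For one coordinate this is the assumption. The set in braces in (6) is independent of $\omega_1$. By induction, its expected size is at most $\sum_z|S_z|/\Lambda^{K-1}=|S|/\Lambda^{K-1}$. Applying the assumption to $\omega_1$ completes the induction. The index set of a feasible $F$ passes every $\omega$, so $|F|\ge\Lambda^K$.

For (iii), fix a perfect matching in every relation. Start one path at each of the $q^K$ entries of the first block. At each connection, move coordinate $i$ along the matching and keep the other coordinates. These moves are bijections of $[q]^K$, so the paths use different priced arcs in every block. ∎

**Proof of Lemma 2.4:** Create a *row* $r_x$ for each network node $x\ne s'$, and a *column* $c_x$ for each $x\ne s$. For each guarded arc $e$, create rows $r_e,\bar r_e$ and columns $c_e,\bar c_e$. Add the elements of $U$ and $W$ as terminals. There are at most $4N$ nodes.

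A priced arc $xy$ becomes an edge $r_xc_y$ of cost 1. The following edges have cost 0:

- $r_xc_x$, for $x\ne s,s'$;
- for each guarded arc $e=xy$, the edges $r_xc_e$ and $r_ec_y$, and the four edges between $\{r_e,\bar r_e\}$ and $\{c_e,\bar c_e\}$.

For $u\in U$, let $C_u$ contain all columns $c_x$ and, for each guarded $e$, the column $c_e$ if $u\in U_e$ and $\bar c_e$ otherwise. For $w\in W$, define the row set $R_w$ in the same way, using the sets $W_e$. At cost 0, join $u$ to every other node outside $C_u$, and $w$ to every other node outside $R_w$, with one edge for each pair. All remaining edges are forbidden.

The sets $C_u$ and $R_w$ have a common size $\rho$, and $2\rho\le n-2$. Give each pair in $U\times W$ the requirement $k=n-1-\rho\ge n/2$. By Proposition 1.1, the demand $(u,w)$ is met exactly when there is a perfect matching between $R_w$ and $C_u$.

Take the edges $r_xc_x$ and, for each guarded $e$, the edge between its row in $R_w$ and its column in $C_u$. They form a matching that misses only $r_s$ and $c_{s'}$. Hence the edges of cost 0 give at least $k-1$ paths, and the demand is met exactly when this matching has an augmenting path.

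From a row $r_x$, an alternating path has two ways to continue. It can use a purchased edge $r_xc_y$. Or it can move to $c_e$ for a guarded arc $e=xy$, which requires $u\in U_e$. In the second case it can go beyond the mate of $c_e$ only if that mate is $r_e$, that is, only if $w\in W_e$; it then reaches $c_y$. So the augmenting paths correspond to the paths that serve $(u,w)$ and use only purchased priced arcs. ∎

This completes the proof of Theorems 1 and 2.

## 3. Proof of Theorem 3

We may assume $\varepsilon<1/2$. Use the constants of Section 2 with $\eta=\varepsilon$, and put $\gamma=\Delta/2$. Then $\beta<\gamma<1/2$.

Given a graph on $q^2$ nodes, accept at once if some degree exceeds $2q^\Delta$; w.h.p. this does not happen for the random graph. Otherwise, assign the nodes independently and uniformly to layers $0,\dots,t$, and keep the edges between consecutive layers. Let $U$ be a list of $2q^2$ independent random node sets, each containing every node independently with probability $\theta=q^{-\beta}\ln^2q$. Call a node set $S$ *good* if $S\cap u$ contains a full path for every $u\in U$.

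Build a guarded network with $|W|=1$ as follows. Each node $x$ becomes a priced arc $x^-x^+$. There are guarded arcs from the source to $x^-$ for $x\in V_0$, from $x^+$ to $y^-$ for each forward edge $xy$, and from $x^+$ to the sink for $x\in V_t$. An arc entering $x^-$ is open for the sets $u$ that contain $x$. The arcs entering the sink are always open. Feasible sets correspond to good sets, and Lemma 2.4 gives a rooted instance with $n=O(q^{2+\Delta})$.

Suppose that some $q$ nodes induce average degree at least $q^\beta$. They contain a nonempty set $S$ that induces minimum degree at least $q^\beta/2$. Fix a node of $S$, a layer, and a set $u\in U$. The node has no neighbor in $S\cap u$ in that layer with probability at most $\exp(-\ln^2q/(2t+2))$. So w.h.p. $S$ is good, and the optimum is at most $q$.

Now suppose that the graph is $G(q^2,q^{\Delta-2})$. Let $X,Y$ be sets of size at most $q^{2-\eta}$ in layers at distance $j\le g$. The expected number of forward paths between them is at most $|X||Y|q^{\Delta j-2}\le|X|$. As in Lemma 2.1, w.h.p. every set $S$ of at most $q^{2-\eta}$ nodes induces a thin graph.

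For such an $S$, Proposition 2.5 shows that $S\cap u$ contains a full path with probability at most $q^{\beta t}\theta^{t+1}\le1/2$. Thus $S$ is good with probability at most $2^{-2q^2}$. There are at most $2^{q^2}$ sets, so w.h.p. the optimum exceeds $q^{2-\eta}$.

Since $(2+\Delta)(1/2-\varepsilon)<1-\eta$, an $n^{1/2-\varepsilon}$-approximation would distinguish the two cases. ∎

## 4. Proof of Theorem 4

By [17, Proposition 2.2], a ratio $\rho$ for directed node-CA gives ratio $2\rho$ for undirected node-CA. We therefore give the algorithm for directed graphs and the lower bound for undirected graphs.

**The algorithm.** The *deficiency* of a pair in the current graph is $r(u,v)-\lambda(u,v)$. A partition $(X,Q,Y)$ attaining the minimum in Menger's theorem is *tight*. By the uncrossing argument of [17, Proposition 2.8], the tight partitions of a pair have a unique minimal first part $X_{uv}$, and symmetrically a unique minimal last part $Y_{uv}$. Both are found by a maximum flow computation.

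Let $F^*$ be an optimal solution, and let $D\ge1$ be the largest deficiency. Call a pair *active* as long as its deficiency is $D$. We eliminate all active pairs in two stages. Both use the greedy Set-Cover algorithm on at most $n^2$ pairs, which is within $O(\log n)$ of every fractional cover.

For an active pair, let $Q$ consist of the out-neighbors of $X_{uv}$ outside $X_{uv}\cup\{v\}$, and let $Y$ be the set of remaining nodes. Moving a node with an entering edge from the last part into the middle part does not increase the value of a partition, so $(X_{uv},Q,Y)$ is tight. Hence $F^*$ has at least $D$ links from $X_{uv}$ to $Y$. Thus $F^*/D$ is a fractional cover, and we can give every active pair one such link using $O(|F^*|\log n/D)$ links.

The head of such a link is $v$ or a new out-neighbor of $X_{uv}$. So the link raises the least value of a partition with first part $X_{uv}$. Either the pair ceases to be active, or $X_{uv}$ strictly grows. The first stage repeats this step $\lceil\sqrt n\rceil$ times, after which every active pair has $|X_{uv}|\ge\sqrt n$.

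In the second stage we give each active pair a link from $X_{uv}$ to $Y_{uv}$. Such a link crosses all its tight partitions. At least $D$ links of $F^*$ have their heads in $Y_{uv}$. For each link of $F^*$, with head $y$ say, put weight $1/(D\sqrt n)$ on every possible link $xy$. This is a fractional cover of weight at most $\sqrt n|F^*|/D$.

The two stages use $O(\sqrt n\log n)\cdot|F^*|/D$ links. Summing over $D\le k$ gives the stated ratio.

**The lower bound.** Take a CSP of order $q$, with the groups of Section 2 and the label graph $\Gamma$ from the proof of Lemma 2.1. If it has no route, accept.

Give each label $q$ *cells*. A cell has rows $r,r'$, columns $c,c'$, and the two edges $cr$ and $c'r'$. In group 0 omit the node $c$, and in group $t$ omit $r'$. For each forward edge $xy$ of $\Gamma$, join the node $r'$ of every cell of $x$ to the node $c$ of every cell of $y$.

Create $q^3$ demands independently, each with its own terminals $u,w$. For a demand, choose a uniformly random cell for every label, and independently a uniformly random route. The chosen cells of the labels whose variables lie on the route are *selected*. Let $R$ and $C$ be their rows and columns. Join $u$ to all other nodes outside $C$, and $w$ to all other nodes outside $R$, including the terminals of other demands. This defines a simple graph $G_0$ with $n=O(q^3)$. Set $r(u,w)=\lambda_{G_0}(u,w)+1$.

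The edges inside the selected cells form a matching between $R$ and $C$. It misses only the rows $r$ of group 0 and the columns $c'$ of group $t$, and it is maximum in $G_0$. By Proposition 1.1, links that avoid $u$ and $w$ meet the demand exactly when they create an augmenting path.

If the CSP is satisfiable, add the link $rc'$ in every cell of every label of a satisfying assignment. These $q^2$ links meet all demands.

Now suppose that the CSP has the properties in Lemma 2.1. Fix a set $F$ of at most $m=q^{3-2\eta}/10$ links between non-terminals, and consider one random demand.

A link joining two different cells has both cells selected with probability $O(q^{-3})$, by Lemma 2.1(i). So with probability $1-o(1)$ no such link matters. Let $S$ be the set of labels whose chosen cell contains a link of $F$. Its expected size is at most $m/q$, so $|S|\le q^{2-2\eta}$ with probability at least $9/10$.

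An augmenting path that uses only links inside cells exists only if $S$ passes the route. The route is independent of $S$. By Lemma 2.1(ii), $F$ therefore meets the demand with probability at most $1/5+o(1)$.

Consequently $F$ meets half of the demands with probability $e^{-\Omega(q^3)}$. There are $e^{O(m\log q)}=e^{o(q^3)}$ choices of $F$, so w.h.p. none of them does. Links at terminals affect only the demands of those terminals, so $m$ such links affect at most $2m<q^3/2$ demands. Hence the optimum exceeds $m$.

The gap is $\Omega(q^{1-2\eta})=\Omega(n^{(1-2\eta)/3})$. Assuming $\varepsilon<1/3$ and taking $\eta=\varepsilon$ completes the proof. ∎

## 5. Evidence for the hypothesis

Define the *planted* CSP by drawing $\mathcal R(q,\alpha,\beta)$ and a uniformly random $\phi:[q]\to[q]$, and then adding $(\phi(a),\phi(b))$ to every relation $R_{ab}$. An algorithm violating the hypothesis would distinguish the planted CSP from the random one. The following standard calculation (cf. [18]) shows that polynomials of degree up to a fixed power of $q$ do not. This is evidence for the hypothesis, not a proof of it.

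**Proposition 5.1.** *Let $0<\beta<\alpha<1$ and $D=q^{(\alpha-\beta)/3}$. W.h.p. over $H$, every polynomial $P$ of degree at most $D$ in the entries of the relations satisfies*
$$|\mathbb E_{\rm planted}P-\mathbb E_{\rm random}P|\le o(1)\sqrt{\operatorname{Var}_{\rm random}P},$$
*where the expectations and the variance are conditioned on $H$.*

**Proof:** Put $p=q^{\alpha-1}$. The products of the normalized entries $(\xi-p)/\sqrt{p(1-p)}$ form an orthonormal basis under the random distribution.

A product has nonzero planted expectation only if it takes one entry from each edge of some $F\subseteq E(H)$, and these entries agree with one assignment to the $v(F)$ ends of $F$. There are $q^{v(F)}$ such products for each $F$. Each has planted expectation $q^{-v(F)}((1-p)/p)^{|F|/2}$.

By Cauchy–Schwarz, the square of the best factor in the claimed inequality is at most
$$\sum_{F\subseteq E(H),\ 1\le|F|\le D}q^{-v(F)}p^{-|F|}.$$
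A given $F$ lies in $H$ with probability $q^{(\beta-1)|F|}$, and $\binom qv q^{-v}\le1/v!$. So the expectation of this sum over $H$ is at most
$$\sum_{v\le2D}\frac1{v!}\Bigl((1+q^{\beta-\alpha})^{v^2}-1\Bigr)=o(1).$$
Markov's inequality finishes the proof. ∎

## References

[1] M. Alekhnovich, S. Buss, S. Moran and T. Pitassi, Minimum propositional proof length is NP-hard to linearly approximate, *J. Symbolic Logic* 66, 2001.

[2] N. Alon, A. Moitra and B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, *STOC*, 2012.

[3] P. Berman, A. Bhattacharyya, K. Makarychev, S. Raskhodnikova and G. Yaroslavtsev, Approximation algorithms for spanner problems and Directed Steiner Forest, *Information and Computation* 222, 2013.

[4] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan, Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph, *STOC*, 2010.

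[5] T. Chakraborty, J. Chuzhoy and S. Khanna, Network design for vertex connectivity, *STOC*, 2008.

[6] E. Chlamtáč, M. Dinitz and R. Krauthgamer, Everywhere-sparse spanners via dense subgraphs, *FOCS*, 2012.

[7] E. Chlamtáč, M. Dinitz and Y. Makarychev, Minimizing the union: tight approximations for small set bipartite vertex expansion, *SODA*, 2017.

[8] E. Chlamtáč, Y. Makarychev and A. Vakilian, Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment, *APPROX*, 2023.

[9] E. Chlamtáč, P. Manurangsi, D. Moshkovitz and A. Vijayaraghavan, Approximation algorithms for Label Cover and the log-density threshold, *SODA*, 2017.

[10] J. Chuzhoy and S. Khanna, An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design, *Theory of Computing* 8, 2012.

[11] P. Erdős and P. Tetali, Representations of integers as the sum of $k$ terms, *Random Structures and Algorithms* 1, 1990.

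[12] L. Fleischer, K. Jain and D. P. Williamson, Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems, *J. Computer and System Sciences* 72, 2006.

[13] M. X. Goemans, A. V. Goldberg, S. Plotkin, D. B. Shmoys, É. Tardos and D. P. Williamson, Improved approximation algorithms for network design problems, *SODA*, 1994.

[14] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, *Combinatorica* 21, 2001.

[15] N. Kahale, Eigenvalues and expansion of regular graphs, *J. ACM* 42, 1995.

[16] G. Kortsarz, R. Krauthgamer and J. R. Lee, Hardness of approximation for vertex-connectivity network design problems, *SIAM J. Computing* 33, 2004.

[17] G. Kortsarz and Z. Nutov, Tight approximation algorithm for connectivity augmentation problems, *J. Computer and System Sciences* 74, 2008.

[18] D. Kunisky, A. S. Wein and A. S. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636, 2019.

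[19] B. Laekhanukit, Parameters of two-prover-one-round game and the hardness of connectivity problems, *SODA*, 2014.

[20] Y. Lando and Z. Nutov, Inapproximability of survivable networks, *Theoretical Computer Science* 410, 2009.

[21] Y. Long, S. Mahabadi and J. Tarnawski, Online vertex connectivity augmentation, arXiv:2611.15669, 2026.

[22] P. Manurangsi, A note on degree vs gap of Min-Rep Label Cover and improved inapproximability for connectivity problems, *Information Processing Letters* 145, 2019.

[23] D. Minzer and K. Z. Zheng, Near optimal alphabet-soundness tradeoff PCPs, *STOC*, 2024.

[24] Z. Nutov, Approximating connectivity augmentation problems, *SODA*, 2005.

[25] Z. Nutov, Approximating node-connectivity augmentation problems, *Algorithmica* 63, 2012.
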